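# BEST OBTAINABLE RATES, DENSITY BY DENSITY, IN ESTIMATION OF A DENSITY FUNCTION AT A POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the densities $f$ on $\mathbb R^m$ which, on the unit ball, differ from a polynomial of degree at most $k$ by no more than a known envelope $\eta$. We construct a confidence interval for $f(0)$ that is valid over this class. At every density using at most half of the envelope, its length is within a constant factor of the shortest possible. The factor is the same for all such densities, all sample sizes and all confidence levels of at least $1-e^{-3}$. For a fixed density and level, the length has the order of the solution $a$ of

$$na^2\int_{\{\eta<a\}}\frac{dx}{f(x)+a}=1 .$$

For power envelopes this order is $(n\log^\nu n)^{-1/\lambda}$, where $\lambda$ and $\nu$ are read from a resolution of the singularities of the Taylor polynomial. For every Hölder smoothness $\beta>2$ we obtain the minimax rate under the restriction $f(0)\le\rho$. When $\beta$ is unknown in a compact range, a point estimator at a fixed confidence level loses at most a factor $\log\log n$ in sample size.

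## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^m$, and let $f(0)$ be the quantity to be estimated. Farrell [7] gave lower bounds on the rate at which this can be done uniformly over a smoothness class. For smoothness $\beta$ the rate is $n^{-\beta/(2\beta+m)}$; see also Stone [19]. Farrell's argument perturbs one density, chosen positive and constant near the origin. The same argument can be started from any other density, and it then gives a different bound. We ask what these bounds are, and whether one procedure attains all of them.

The worst case is well understood. For linear functionals on convex classes, the largest two-point bound gives the minimax rate (Donoho and Liu [6], Polyanskiy and Wu [16]). Ma, Verchand and Samworth [14] attain the worst-case bound on univariate Hölder classes at all confidence levels with one estimator. Bertin and Klutchnikoff [2] study how the geometry of the domain affects the worst case. The two-point bound at a single function was used by Low [13] to limit the length of confidence intervals. Cai, Low and Xia [5] and Cai and Low [4] adopted it as a benchmark and attained it in Gaussian models with shape constraints.

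For densities the benchmark varies greatly, because the noise is small where $f$ is small. The closest earlier work is that of Patschkowski and Rohde [15]. For smoothness $\beta\le2$, possibly unknown, they attain up to logarithms the accuracy

$$(f(0)/n)^{\beta/(2\beta+m)}+n^{-\beta/(\beta+m)}, \tag{1.1}$$

and they prove weighted minimax lower bounds. In that range, nonnegativity forces $f(x)$ to be at most of order $f(0)+|x|^\beta$. For $\beta>2$ it does not, unless a flatness condition such as that of Ray and Schmidt-Hieber [17] is added. A smoother density may be small only along a thin, curved or singular set. The observations near that set are then the most informative ones, and the statistician does not know where it lies. We treat every smoothness and every dimension, with no flatness condition.

We now define the classes. Let $B$ be the closed unit ball and $\mathcal P$ the space of polynomials of degree at most $k$. An *envelope* is a continuous function $\eta$ on $B$ such that

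(1.2a) $\eta(0)=0$, and $\eta(x)>0$ for $x\ne0$;

(1.2b) $\eta(x')\le\eta(x)$ whenever $|x_i'|\le|x_i|$ for all $i$.

A density $f$ belongs to $C_{k,\eta}$ if for some $p\in\mathcal P$, called a polynomial of $f$,

$$|f(x)-p(x)|\le\eta(x),\qquad x\in B. \tag{1.3}$$

This is the Taylor inequality of Farrell's Case I, required only on $B$ and without his differentiability assumption; compare Sacks and Ylvisaker [18]. Anisotropic envelopes are allowed.

For $\beta>0$ let $k_\beta$ be the largest integer less than $\beta$. The Hölder class $\Sigma(\beta,L)$ consists of the densities whose derivative of order $k_\beta$ is Hölder continuous on $B$, in operator norm, with exponent $\beta-k_\beta$ and constant $L$. Integer $\beta$ corresponds to Farrell's Case II. If $k\ge k_\beta$ and $\eta(x)=L|x|^\beta$, then $\Sigma(\beta,L)\subset C_{k,\eta}$.

Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The two-point bound at $f\in C_{k,\eta}$ is

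$$\omega_f(s)=\sup\{|g(0)-f(0)| : g\in C_{k,2\eta},\ H^2(f,g)\le s\}. \tag{1.4}$$

Since the class and $H^2$ are convex,

$$\omega_f(ts)\le t\,\omega_f(s),\qquad t\ge1. \tag{1.5}$$

Lebesgue measure of sets is denoted by $|\cdot|$, and $\asymp$ means that a ratio is bounded above and below by positive constants.

**Theorem 1.1.** *(a) There is a constant $A$, depending only on $k,m,\eta$, with the following property. For each $n\ge1$ there are an estimator $\gamma_n$ and random intervals $I_n(t)\ni\gamma_n$ such that, for all $f\in C_{k,\eta}$ and $t\ge1$,*

$$P_f\big(f(0)\in I_n(t)\ \text{ and }\ |I_n(t)|\le A\,\omega_f(t/n)\big)\ge1-e^{-t}. \tag{1.6}$$

*Moreover $E_f(\gamma_n-f(0))^2\le A\,\omega_f(1/n)^2$.*

*(b) Let $t\ge3$, and let $I$ be any random interval with coverage probability at least $1-e^{-t}$ throughout $C_{k,\eta}$. Then for every $f\in C_{k,\eta/2}$,*

$$P_f\big(|I|\ge\omega_f(t/n)/20\big)\ge1/2. \tag{1.7}$$

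The interval in (b) may be designed for the particular $f$. Even so, it cannot improve on $I_n(t)$ by more than a constant factor.

The next theorem evaluates the bound. Put

$$W_a=\{x\in B:\eta(x)<a\},\qquad \Phi_f(a)=a^2\int_{W_a}\frac{dx}{f(x)+a},\qquad a_f(s)=\sup\{a:\Phi_f(a)\le s\}. \tag{1.8}$$

**Theorem 1.2.** *Fix $f\in C_{k,\eta}$, with polynomial $p$.*

*(a) There is a constant $K$, depending only on $p,k,m$, such that for all sufficiently small $s$,*

$$a_f(s)/40\le\omega_f(s)\le K a_f(s).$$

*(b) Suppose $\eta(x)\asymp\sum_i|x_i|^{\beta_i}$, and put $\kappa=\sum_i1/\beta_i$. There are a number $\lambda\in[1+\kappa,2+\kappa]$ and an integer $\nu\in[0,m]$, depending only on $p$ and the $\beta_i$, such that*

$$a_f(1/n)\asymp(n\log^\nu n)^{-1/\lambda}.$$

*They are given by the linear programs (3.2). If the $\beta_i$ are rational, so is $\lambda$.*

*(c) Suppose $\eta(x)=L|x|^\beta$ and $f\in\Sigma(\beta,L/2)$, and fix $t\ge3$. For large $n$, any interval with coverage at least $1-e^{-t}$ throughout $\Sigma(\beta,L)$ has length at least $c\,a_f(t/n)$ with $P_f$-probability at least $1/2$. Here $c>0$ depends only on $\beta$ and $m$.*

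The equation $\Phi_f(a)=1/n$ is the familiar balance $a^2=f(0)/(n|W_a|)$, with $f(0)$ replaced by the *harmonic mean* of $f+a$ over the window. By (c), the same rates are best possible in Hölder classes.

For $\eta(x)=L|x|^\beta$, direct integration in (1.8) gives the following examples. The polynomials are listed up to a positive factor.

| Polynomial $p$ | Order of $a_f(1/n)$ |
|---|---|
| $p(0)>0$ | $n^{-\beta/(2\beta+m)}$ |
| $p\equiv0$ | $n^{-\beta/(\beta+m)}$ |
| $x_1^2$, with $\beta>2$ | $n^{-2\beta/(3\beta+2m-2)}$ |
| $x_1^2+x_2^2$, with $\beta>2$ | $(n\log n)^{-\beta/(2\beta+m-2)}$ |
| $x_1^2+\dots+x_j^2$, with $j\ge3$, $\beta>2$ | $n^{-\beta/(2\beta+m-2)}$ |
| $(x_1\cdots x_m)^2$, with $\beta>2m$ | $(n\log^{m-1}n)^{-2/3}$ |

The first line is Farrell's rate. In the last, the dimension enters only through the logarithm.

We next find what replaces (1.1) when $\beta>2$. Put $\rho_n=n^{-2/(2\beta+m-2)}$ and

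$$r_n(\rho)=\begin{cases}(\rho/n)^{\beta/(2\beta+m)}, & \rho\ge\rho_n,\\ n^{-1/2}(\rho+n^{-2/3})^{1/4}, & \rho<\rho_n,\ m=1,\\ \big[n\log\big(e+\rho_n/(\rho+n^{-1/2})\big)\big]^{-1/2}, & \rho<\rho_n,\ m=2,\\ n^{-\beta/(2\beta+m-2)}, & \rho<\rho_n,\ m\ge3.\end{cases} \tag{1.9}$$

**Theorem 1.3.** *Let $\eta(x)=L|x|^\beta$, with $\beta>2$ and $k\ge2$. Let $C(\rho)=\{f\in C_{k,\eta}:f(0)\le\rho\}$. For large $n$, uniformly in $0\le\rho\le1/|B|$,*

$$\sup_{f\in C(\rho)}\omega_f(1/n)\asymp r_n(\rho),\qquad \inf_\gamma\sup_{f\in C(\rho)}E_f(\gamma-f(0))^2\asymp\min\{\rho,r_n(\rho)\}^2 .$$

*The second relation also holds with $\Sigma(\beta,L)$ in place of $C_{k,\eta}$.*

Thus (1.1) fails for every $\beta>2$. Below $\rho_n$ a smaller value of the density gains nothing if $m\ge3$, and at most a logarithmic factor if $m=2$. This remains so until $\rho$ is small enough for the estimate $0$ to be preferable. The estimator of Theorem 1.1 has error of order at most $r_n(\rho)$ without being told $\rho$.

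**Theorem 1.4.** *Fix $k$, $L$ and $0<\beta_*<\beta^*$. There is a constant $A$ such that for each $n\ge3$ and $t\ge1$ some estimator $\tilde\gamma_n$, not depending on $\beta$, satisfies*

$$P_f\Big(|\tilde\gamma_n-f(0)|>A\,\omega_f\Big(\frac{t+\log\log n}{n}\Big)\Big)\le e^{-t}$$

*for all $\beta\in[\beta_*,\beta^*]$ and all $f\in C_{k,\eta}$. Here $\eta(x)=L|x|^\beta$, both in the class and in (1.4).*

With $k\ge k_{\beta^*}$ this covers all the classes $\Sigma(\beta,L)$ in the range. Enlarging $k$ does not change the rates in Theorems 1.2 and 1.3.

All the results are up to constant factors. The comparison that is uniform in both $f$ and $n$, Theorem 1.1, is proved for the classes $C_{k,\eta}$. For Hölder classes, optimality is proved at each fixed density of $\Sigma(\beta,L/2)$ and over the sets $\{f(0)\le\rho\}$.

Section 2a constructs the estimator from pairwise comparisons of polynomials. Each comparison ignores the points where the two polynomials differ by less than a multiple of $\eta$, so it selects its own window. The use of nets and tests follows Le Cam [11] and Birgé [3], and the criterion is modelled on that of Baraud, Birgé and Sart [1]. Section 2b converts the resulting error into a perturbation of Farrell's kind. Section 2c shows that a polynomial which is large at the origin is large on a fixed share of the window, measured with weight $1/(f+a)$. This uses resolution of singularities, which Watanabe [20] has applied to singular parametric models. The theorems are proved in Section 3.

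## 2a. Construction of the estimator

With the convention $0/0=0$, define

$$G(w,y)=\frac{y^2}{w+y}\quad(w,y\ge0),\qquad \Delta(y,z)=\frac{(y-z)^2}{|y|+|z|}\quad(y,z\in\mathbb R).$$

The function $G$ is convex and nondecreasing in $y$, and $G(w,2y)\le4G(w,y)$. Comparison of denominators gives

$$\tfrac12G(|y|,|y-z|)\le\Delta(y,z)\le2G(|y|,|y-z|),\qquad \Delta(y,z)\le|y-z|. \tag{2.1}$$

For densities, $\frac12\int\Delta(f,g)\le H^2(f,g)$. For integrable functions $u,v$ on $B$ and $b>0$, put

$$d_b(u,v)=\int_{B\cap\{|u-v|>b\eta\}}\Delta(u,v)\,dx .$$

This is symmetric in $u,v$ and nonincreasing in $b$.

**Lemma 2.1.** $d_{2b}(u,v)\le16\,[d_b(u,w)+d_b(w,v)]$.

**Proof.** Consider a point where $|u-v|>2b\eta$. By symmetry we may suppose that $|u-w|\ge|u-v|/2>b\eta$ there. By (2.1),

$$\Delta(u,v)\le2G(|u|,2|u-w|)\le8G(|u|,|u-w|)\le16\Delta(u,w).\qquad\square$$

Call a subset of $\mathcal P$ *separated* if $d_1(q_1,q_2)>1/n$ for any two of its elements. Let $D=\dim\mathcal P$. The next bound is uniform in the centre $p_0$, and this is why Theorem 1.1 contains no logarithm.

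**Lemma 2.2.** *Let $p_0\in\mathcal P$ and $r\ge1/n$. A separated set has at most $(37nr)^D$ elements $q$ with $d_8(p_0,q)\le r$.*

**Proof.** Put $w=|p_0|$ and

$$\mathcal K=\Big\{u\in\mathcal P:\int_BG\big(w,(|u|-8\eta)_+\big)\,dx\le2r\Big\}.$$

This set is convex and symmetric. It is bounded and has interior points, because $G(w,y)\le y\le w+2G(w,y)$. By (2.1) it contains $q-p_0$ for each $q$ being counted.

Let $\delta=1/(18nr)$. Suppose that two distinct such elements satisfy $q_1-q_2=\delta u$ with $u\in\mathcal K$, and put $Y=(|u|-8\eta)_+$. At a point where $|q_1-q_2|>\eta$ we have $|u|>16\eta$. Hence $Y>8\eta$ and $|q_1-q_2|\le2\delta Y$ there. There are three cases.

(i) If $Y\ge w/2$, then $\Delta(q_1,q_2)\le2\delta Y\le6\delta G(w,Y)$.

(ii) If $Y<w/2$ and $|q_1|\ge w/2$, then $\Delta(q_1,q_2)\le8\delta^2Y^2/w\le12\delta^2G(w,Y)\le6\delta G(w,Y)$.

(iii) If $Y<w/2$ and $|q_1|<w/2$, then $|q_1-p_0|>w/2>8\eta$ and $\Delta(p_0,q_1)\ge w/6$. Therefore $\Delta(q_1,q_2)\le\delta w\le6\delta\Delta(p_0,q_1)$.

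Integration gives $d_1(q_1,q_2)\le12\delta r+6\delta r=1/n$, contrary to separation. The sets $q-p_0+(\delta/2)\mathcal K$ are therefore disjoint. They lie in $(1+\delta/2)\mathcal K$, so by comparing volumes their number is at most $(1+2/\delta)^D\le(37nr)^D$. $\square$

The set

$$S=\Big\{p\in\mathcal P: p+\eta\ge0\text{ on }B,\ \int_B|p|\le1+\int_B\eta\Big\}$$

contains every polynomial of every $f\in C_{k,\eta}$. By (2.1), $d_8$ is bounded on $S\times S$. By Lemma 2.2 we may therefore choose a finite maximal separated subset $\mathcal N$ of $S$. For $p,q\in\mathcal N$ define

$$\phi_{pq}=\frac{q-p}{|p|+|q|}\,1_{B\cap\{|q-p|>8\eta\}},\qquad T(p,q)=\frac1n\sum_{i=1}^n\phi_{pq}(X_i)-\int\phi_{pq}\,\frac{p+q}2\,dx. \tag{2.2}$$

Then $|\phi_{pq}|\le1$ and $T(p,q)=-T(q,p)$. Let $\hat p$ minimize $\max_{q\in\mathcal N}T(p,q)$ over $p\in\mathcal N$, ties being broken by a fixed ordering.

**Lemma 2.3.** *There is a constant $A_0\ge1$, depending only on $D$, such that for all $f\in C_{k,\eta}$ and $t\ge1$,*

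$$P_f\big(d_{16}(f,\hat p)\le A_0t/n\big)\ge1-e^{-t}.$$

**Proof.** Let $p$ be a polynomial of $f$. By maximality there is $p_0\in\mathcal N$ with $d_1(p,p_0)\le1/n$. Since $d_1(f,p)=0$, Lemma 2.1 gives $d_2(f,p_0)\le16/n$.

Fix $q\in\mathcal N$, and write $\phi=\phi_{p_0q}$ and $d=d_8(p_0,q)$. Consider a point where $\phi\ne0$. If $|f-p_0|\le|q-p_0|/4$, then $|\phi||f-p_0|\le\Delta(p_0,q)/4$. Otherwise $|f-p_0|>2\eta$, and

$$|\phi|\le\frac{2|q-p_0|}{|p_0|+|q-p_0|}\le\frac{8|f-p_0|}{|p_0|+|f-p_0|},$$

so that $|\phi||f-p_0|\le16\Delta(p_0,f)$. Consequently

$$\int|\phi||f-p_0|\le d/4+256/n .$$

Also $\int\phi\,(q-p_0)=d$ and $\int\phi^2|p_0|\le d$. It follows that

$$E_fT(p_0,q)\le-d/4+256/n,\qquad \int\phi^2f\le5d/4+256/n .$$

The inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, now gives

$$E_f\exp\Big\{\frac n{10}\Big(T(p_0,q)+\frac d{16}\Big)\Big\}\le e^{29-nd/160}.$$

By Lemma 2.2 the sum of the right side over $q\in\mathcal N$ is at most

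$$\Gamma=e^{29}\sum_{j\ge1}(37j)^De^{-(j-1)/160}.$$

Put $z=10(t+\log\Gamma)/n$. By Markov's inequality, with probability at least $1-e^{-t}$,

$$T(p_0,q)+d_8(p_0,q)/16\le z\qquad\text{for all }q\in\mathcal N .$$

On this event, antisymmetry and the definition of $\hat p$ give

$$d_8(p_0,\hat p)/16\le z+T(\hat p,p_0)\le z+\max_qT(p_0,q)\le2z .$$

Lemma 2.1 then yields $d_{16}(f,\hat p)\le16(16/n+32z)$. $\square$

## 2b. Construction of the alternatives

The set $S$ is bounded. Choose $M$ so that $|q|+\eta\le M$ on $B$ for all $q\in S$. Then $f\le M$ on $B$ for all $f\in C_{k,\eta}$. Choose an open ball $B_0\subset B$, centred at $0$, with $M|B_0|\le1/2$. Put

$$\eta_0=\min_{B\setminus B_0}\eta>0,\qquad s_0=\min\{1/8,\ \eta_0/(2M)\}^2 .$$

In this section $f\in C_{k,\eta}$ has polynomial $p$. A function $v$ is a *perturbation of cost $s$* if

(2.3a) $v=0$ off $B$, and $f+v\ge0$;

(2.3b) $v$ is within $\eta/2$ of an element of $\mathcal P$ on $B$;

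(2.3c) $\int G(f,|v|)\le s$.

**Lemma 2.4.** *Let $v$ be a perturbation of cost $s$, and suppose that $\tau=\int v$ satisfies $|\tau|\le1/4$. Then $g=(f+v)/(1+\tau)$ belongs to $C_{k,2\eta}$, and $H^2(f,g)\le8s$. Consequently*

$$|v(0)-\tau f(0)|\le10\,\omega_f(s). \tag{2.4}$$

**Proof.** The density $g$ is within $(3\eta/2)/(1+\tau)\le2\eta$ of a polynomial. Since $v\ge-f$,

$$(\sqrt{f+v}-\sqrt f)^2\le v^2/(2f+v)\le2G(f,|v|).$$

Normalizing $\sqrt{f+v}$ in $L_2$ at most doubles its distance from the unit vector $\sqrt f$. Hence $H^2(f,g)\le8s$. Finally, $g(0)-f(0)=(v(0)-\tau f(0))/(1+\tau)$, and (2.4) follows from (1.5). $\square$

**Lemma 2.5.** *(a) If $0<a\le\eta_0$, then $a\le40\,\omega_f(\Phi_f(a))$. In particular, for all $s>0$,*

$$\omega_f(s)\ge\min\{\eta_0,s/|B|\}/40. \tag{2.5}$$

*(b) There is a constant $A_1$, depending only on $M,\eta_0,m$, such that $q\in S$ and $d_{64}(f,q)\le s$ imply $|q(0)-f(0)|\le A_1\omega_f(s)$.*

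**Proof.** (a) The function $v=\frac12(a-\eta)_+1_B$ is within $\eta/2$ of the constant $a/2$, and it has cost $\Phi_f(a)$. It vanishes off $B_0$, so $0\le\tau\le a|B_0|/2$. Thus $\tau\le1/4$ and $\tau f(0)\le a/4$, and (2.4) gives the first assertion. The second follows because $\Phi_f(a)\le a|B|$.

(b) For $s>s_0$ use (2.5) and $|q(0)-f(0)|\le2M$. Suppose now that $s\le s_0$.

First take $v=\sqrt s\,f1_{B_0}$. It is within $\eta/2$ of $\sqrt s\,p$: on $B_0$ because $\sqrt s\le1/2$, and on $B\setminus B_0$ because $\sqrt sM\le\eta_0/2$. It has cost $s$, and $0\le\tau\le\sqrt s/2$. By (2.4),

$$\sqrt s\,f(0)\le20\,\omega_f(s). \tag{2.6}$$

Next let $E=B\cap\{|q-f|>64\eta\}$ and take

$$v=(q_+-f)1_E/130 .$$

Then $f+v\ge0$. Since $q\ge-\eta$, we have $|130v-(q-p)|\le2\eta$ on $E$. On $B\setminus E$ the same quantity is at most $65\eta$. Thus (2.3b) holds, and $130v(0)=q(0)-f(0)$. Since $|q_+-f|\le|q-f|$, convexity of $G$ and (2.1) show that $v$ has cost $s$.

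By the Cauchy–Schwarz inequality, $(\int|v|)^2\le s(1+\int|v|)$. Hence $|\tau|\le2\sqrt s\le1/4$. Now (2.4) and (2.6) give $|v(0)|\le50\,\omega_f(s)$. $\square$

For Hölder classes we need a smooth form of (a). Let $\eta(x)=L|x|^\beta$. Fix a smooth function $\psi$, supported in the interior of $B$ and constant near $0$, with $0\le\psi\le\psi(0)=c_1$, where $0<c_1\le1/2$. Scale it so that its Hölder constant of order $\beta$ is at most $1/2$. For $a\le\eta_0$ define $h$ by $Lh^\beta=a$, and let $v(x)=a\psi(x/h)$.

This function has Hölder constant at most $L/2$, is within $\eta/2$ of the constant $c_1a$, and has cost $\Phi_f(a)$. Also $0\le\tau\le1/4$ and $\tau f(0)\le c_1a/2$. The density $g_a=(f+v)/(1+\tau)$ therefore satisfies

$$H^2(f,g_a)\le8\Phi_f(a),\qquad \tfrac25c_1a\le g_a(0)-f(0)\le a/2. \tag{2.7}$$

If $f\in\Sigma(\beta,L/2)$, then $g_a\in\Sigma(\beta,L)$. If $f\in C_{k,\eta/2}$, then $g_a\in C_{k,\eta}$.

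## 2c. Polynomials near the zeros of a density

For $b\in\mathbb R^m$ with nonzero coordinates, let

$$R_b=\{(b_1z_1,\dots,b_mz_m):z\in[\tfrac12,1]^m\}.$$

The next lemma bounds all Taylor coefficients by finitely many of them. This device is familiar from the study of Bernstein inequalities; see Françoise and Yomdin [8].

**Lemma 2.6.** *Let $\mathcal F$ be a finite-dimensional space of real analytic germs at $0\in\mathbb R^m$. There are $\varepsilon,c>0$ such that, whenever $F\in\mathcal F$ and $0<|b_i|\le\varepsilon$ for all $i$, the inequality $|F|\ge c|F(0)|$ holds on at least half of $R_b$.*

**Proof.** Let $\ell_\alpha(F)$ be the coefficient of $y^\alpha$ in $F$, and fix a norm on $\mathcal F$. By analyticity, $\|\ell_\alpha\|\le Kr^{-|\alpha|}$ for some $K$ and some $0<r\le1$. Let $V_\alpha$ be the span of the functionals $\ell_\gamma$ with $\gamma\le\alpha$ coordinatewise.

Every subset of $\mathbb N^m$ has finitely many minimal elements (Dickson's lemma). Apply this to each of the finitely many sets $\{\alpha:\dim V_\alpha=j\}$. We obtain $N$ such that every $V_\alpha$ equals some $V_{\alpha'}$ with $\alpha'\le\alpha$ and $|\alpha'|\le N$. Only finitely many $\alpha'$ occur, so

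$$|\ell_\alpha(F)|\le K'r^{-|\alpha|}\max_{\gamma\le\alpha,\ |\gamma|\le N}|\ell_\gamma(F)|$$

with $K'$ independent of $\alpha$ and $F$.

Take $\varepsilon=r/2$. We may suppose $F(0)\ne0$. Put $\mu=\max_{|\gamma|\le N}|\ell_\gamma(F)b^\gamma|$, so that $\mu\ge|F(0)|$. The coefficients $c_\alpha$ of $z\mapsto F(b_1z_1,\dots,b_mz_m)/\mu$ satisfy

$$|c_\alpha|\le K'(2/r)^N2^{-|\alpha|},\qquad \max_{|\gamma|\le N}|c_\gamma|=1 .$$

The power series satisfying these two conditions form a compact family under uniform convergence on $[\frac12,1]^m$. Each is analytic on $(-2,2)^m$ and not identically zero, so its zero set is null.

If no $c$ were adequate, then for every $j$ some member of the family would be less than $1/j$ in modulus on half of $[\frac12,1]^m$. A limit of these members would vanish on a set of positive measure, which is impossible. $\square$

We use Hironaka's theorem [9] in the following form; see [20, Theorem 2.3]. *Let $F$ be real analytic and nonconstant near $0\in\mathbb R^m$, with $F(0)=0$. There are an $m$-dimensional real analytic manifold and a proper analytic map $\pi$ from it to a neighbourhood of $0$, which is an isomorphism over $\{F\ne0\}$. Each zero of $F\circ\pi$ is the centre of a coordinate system in which $F\circ\pi$ and $\det\pi'$ are monomials times nonvanishing analytic functions.*

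Given a polynomial $Q\not\equiv0$, apply this to $F=Q\,x_1\cdots x_m$. By unique factorization of analytic germs, each factor of $F$ also becomes a monomial times a nonvanishing function. Each point of $\pi^{-1}(0)$ is therefore the centre of a coordinate cube on whose closure

$$|Q(\pi(y))|\asymp|y^{\mathbf u}|,\qquad |\pi_i(y)|\asymp|y^{\mathbf v_i}|,\qquad |\det\pi'(y)|\asymp|y^{\mathbf w}|. \tag{2.8}$$

The exponents lie in $\mathbb N^m$. Every $\mathbf v_i$ is nonzero, because $\pi_i$ vanishes at the centre. We take each cube small enough for Lemma 2.6 to apply on it, with $\mathcal F=\{q\circ\pi:q\in\mathcal P\}$.

Since $\pi$ is proper, finitely many of these open cubes $O_1,\dots,O_J$ cover $\pi^{-1}(U)$ for some neighbourhood $U$ of $0$. For nonnegative $u$ vanishing off $U$, change of variables gives

$$\int u\,dx\le\sum_{l=1}^J\int_{O_l}u(\pi(y))\,|\det\pi'(y)|\,dy\le J\int u\,dx. \tag{2.9}$$

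**Lemma 2.7.** *For each polynomial $Q$ there are $c\in(0,1]$ and a neighbourhood $U$ of $0$, depending only on $Q,k,m$, with the following property. If $W_a\subset U$, $\sigma>0$ and $q\in\mathcal P$, then*

$$\int_{W_a\cap\{|q|\ge c|q(0)|\}}\frac{dx}{|Q|+\sigma}\ \ge\ c\int_{W_a}\frac{dx}{|Q|+\sigma}.$$

**Proof.** The case $Q\equiv0$ follows from the case $Q\equiv1$, so we may use (2.8) and (2.9). Up to a null set, a cube $O_l=(-\varepsilon,\varepsilon)^m$ is tiled by the boxes $R_b$ with $b_i=\pm2^{-j_i}\varepsilon$, $j_i\ge0$. Fix a large integer $j$ and associate to $R_b$ the box $R'_b=R_{2^{-j}b}$. This association is one-to-one.

For $y\in R_b$ and $y'\in R_b'$, each coordinate satisfies

$$2^{-j-1}|y_i|\le|y_i'|\le2^{1-j}|y_i|.$$

Since the $\mathbf v_i$ are nonzero, $j$ can be chosen, independently of $b$, so that $|\pi_i(y')|\le|\pi_i(y)|$ for all $i$. By (1.2b), if $\pi(R_b)$ meets $W_a$, then $\pi(R'_b)\subset W_a$. By (2.8) we also have

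$$\frac{|\det\pi'(y')|}{|Q(\pi(y'))|+\sigma}\ \ge\ c'\,\frac{|\det\pi'(y)|}{|Q(\pi(y))|+\sigma},$$

with $c'>0$ independent of $b$ and $\sigma$.

By Lemma 2.6, $|q\circ\pi|\ge c|q(0)|$ on a subset of $R'_b$ of measure at least $2^{-jm-1}|R_b|$. The integral of the displayed weight over that subset is therefore at least a fixed fraction of its integral over $R_b$. Sum over the boxes whose images meet $W_a$, then over $l$, and apply (2.9). Decreasing $c$ completes the proof. $\square$

**Lemma 2.8.** *Let $Q,c,U$ be as in Lemma 2.7, and let $f\in C_{k,\eta}$. Suppose that $W_a\subset U$, and that $f+a\le K(|Q|+\sigma)$ on $W_a$ for some $K\ge1$ and $\sigma>0$. Then*

$$\omega_f(s)\le20Ka/c^2,\qquad\text{where}\quad s=a^2\int_{W_a}\frac{dx}{|Q|+\sigma}.$$

**Proof.** Let $g\in C_{k,2\eta}$ satisfy $|g(0)-f(0)|\ge4a/c$. There is $q\in\mathcal P$ with $|g-f-q|\le3\eta$ on $B$. On the set $Z=W_a\cap\{|q|\ge c|q(0)|\}$ we have $|g-f|\ge a$. By (2.1) and Lemma 2.7,

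$$H^2(f,g)\ge\frac14\int_ZG(f,a)\,dx\ge\frac{cs}{4K}.$$

Hence $\omega_f(cs/(5K))\le4a/c$, and (1.5) gives the result. $\square$

## 3. Proofs of the theorems

**Proof of Theorem 1.1.** (a) Put $\gamma_n=\hat p(0)$. Let $I_n(t)$ be the smallest closed interval containing

$$\{q(0):q\in S,\ d_{32}(q,\hat p)\le16A_0t/n\}. \tag{3.1}$$

It contains $\gamma_n$, and it is measurable because $\hat p$ takes finitely many values.

Suppose the event of Lemma 2.3 occurs. By Lemma 2.1, a polynomial of $f$ satisfies the condition in (3.1), so $f(0)\in I_n(t)$. By the same lemma, every $q$ in (3.1) satisfies $d_{64}(f,q)\le272A_0t/n$. Lemma 2.5(b) and (1.5) give

$$|I_n(t)|\le544A_0A_1\,\omega_f(t/n),$$

which proves (1.6). By (1.5) again, for all $t\ge1$,

$$P_f\big(|\gamma_n-f(0)|>544A_0A_1\,t\,\omega_f(1/n)\big)\le e^{-t}.$$

Integration over $t$ bounds the mean square error.

(b) Choose $g\in C_{k,2\eta}$ with $H^2(f,g)\le t/n$ and $|g(0)-f(0)|\ge\frac45\omega_f(t/n)$. Put $\bar g=(15f+g)/16$. Since $f\in C_{k,\eta/2}$, we have $\bar g\in C_{k,\eta}$. Since $\bar g\ge(f+g)/16$,

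$$\int f\log\frac f{\bar g}\le\int\frac{(f-\bar g)^2}{\bar g}\le\frac1{16}\int\Delta(f,g)\le\frac t{8n}.$$

The event $E=\{\bar g(0)\notin I\}$ has $P_{\bar g}(E)\le e^{-t}$. The data processing inequality for relative entropy gives $tP_f(E)\le t/8+\log2$. Thus $I$ contains both $f(0)$ and $\bar g(0)$ with $P_f$-probability at least

$$1-\tfrac18-\tfrac13\log2-e^{-3}>\tfrac12 .$$

These two values differ by at least $\omega_f(t/n)/20$. $\square$

**Proof of Theorem 1.2.** The function $\Phi_f$ is positive, increasing and left continuous, and $\Phi_f(\theta a)\le\theta\Phi_f(a)$ for $0<\theta\le1$. It follows that

$$\Phi_f(a_f(s))\le s<\Phi_f(2a_f(s)),$$

and that $a_f(s)\to0$ as $s\to0$. By (1.2a), $W_a$ shrinks to the origin as $a\to0$. On $W_a$, (1.3) gives

$$\tfrac12(|p|+a)\le f+a\le2(|p|+a).$$

(a) The lower bound is Lemma 2.5(a) with $a=a_f(s)$. The upper bound follows from Lemma 2.8, with $Q=p$, $K=2$ and $\sigma=a=2a_f(s)$, together with (1.5).

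(b) We have $|W_a|\asymp a^\kappa$. If $p\equiv0$, then $\Phi_f(a)\asymp a^{1+\kappa}$ and the assertion follows. Otherwise use (2.8) and (2.9) with $Q=p$, and rescale the cubes. For some $K$ and all small $a$, $\Phi_f(a)$ lies between constant multiples of $\Psi(a/K)$ and $\Psi(Ka)$. Here $\Psi(a)$ is the sum over the cubes of

$$\int_{(0,1)^m}1\{y^{\beta_i\mathbf v_i}\le a\text{ for all }i\}\,\frac{a^2y^{\mathbf w}}{y^{\mathbf u}+a}\,dy .$$

Substitute $y_j=a^{z_j}$ and put $\Lambda=\log(1/a)$. The displayed integral has the order of $\Lambda^m\int_\Pi e^{-\Lambda\chi(z)}dz$, where

$$\Pi=\{z\ge0:\ \beta_i\,\mathbf v_i\cdot z\ge1\text{ for all }i\},\qquad \chi(z)=2-\min\{1,\mathbf u\cdot z\}+\sum_j(w_j+1)z_j. \tag{3.2}$$

The polyhedron $\Pi$ has interior points. On it the function $\chi$ is convex and piecewise linear, and it tends to infinity with $z$. Its minimum $\lambda_l$ on $\Pi$ is therefore attained on a polytope $\Pi_0$, of some dimension $\nu_l$. Let $V(x)$ be the volume of $\{z\in\Pi:\chi(z)\le\lambda_l+x\}$.

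By Hoffman's theorem [10], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. So this set lies within distance $K'x$ of $\Pi_0$, and

$$V(x)\le K''x^{m-\nu_l}(1+x)^{\nu_l}.$$

If $O$ is a fixed ball in $\Pi$, then $\chi\le\lambda_l+K'\theta$ on $(1-\theta)\Pi_0+\theta O$, after enlarging $K'$. Hence $V(x)\ge c\,x^{m-\nu_l}$ for small $x$. Therefore

$$\Lambda^m\int_\Pi e^{-\Lambda\chi}dz=a^{\lambda_l}\Lambda^{m+1}\int_0^\infty e^{-\Lambda x}V(x)\,dx\asymp a^{\lambda_l}\Lambda^{\nu_l}.$$

Let $\lambda=\min_l\lambda_l$, and let $\nu$ be the largest $\nu_l$ for which $\lambda_l=\lambda$. Then $\Phi_f(a)\asymp a^\lambda\log^\nu(1/a)$, and inversion gives the stated rate. The range of $\lambda$ follows from

$$a^2|W_a|/(M+a)\le\Phi_f(a)\le a|W_a|.$$

If the $\beta_i$ are rational, the linear programs have rational data and hence rational values.

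(c) Take $a=a_f(t/n)/8$, which is at most $\eta_0$ for large $n$. By (2.7), $g_a\in\Sigma(\beta,L)$, $H^2(f,g_a)\le t/n$ and $g_a(0)-f(0)\ge2c_1a/5$. The class $\Sigma(\beta,L)$ is convex, so the proof of Theorem 1.1(b) applies with $g=g_a$. $\square$

**Proof of Theorem 1.3.** Define

$$\Psi_\rho(a)=a^2\int_{W_a}\frac{dx}{|x|^2+\rho+a}.$$

We first show that, uniformly in $\rho$,

$$\Psi_\rho(r_n(\rho))\asymp1/n. \tag{3.3}$$

Put $a=r_n(\rho)$, $h=a^{1/\beta}$ and $\sigma=\rho+a$. Then $a\to0$ uniformly in $\rho$, and $W_a$ is a ball of radius proportional to $h$. If $h^2=O(\sigma)$, the integral has order $h^m/\sigma$. If $\sigma=O(h^2)$, it has order $\sigma^{-1/2}$ for $m=1$, order $\log(1+h^2/\sigma)$ for $m=2$, and order $h^{m-2}$ for $m\ge3$. We check the four lines of (1.9).

(i) If $\rho\ge\rho_n$, then $a\le h^2\le\rho$ and $a^2h^m/\rho=1/n$.

(ii) If $\rho<\rho_n$ and $m=1$, put $\sigma'=\rho+n^{-2/3}$. Then $n^{-2/3}\le a\le\sigma'$, so $\sigma\asymp\sigma'$. Since $\sigma'\le2\rho_n$, we have $\sigma'=O(h^2)$. Finally $a^2/\sqrt{\sigma'}=1/n$.

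(iii) If $\rho<\rho_n$ and $m=2$, put $x=\rho_n/(\rho+n^{-1/2})\ge1/2$ and $\ell=\log(e+x)$. Then $h^2/\sigma$ lies between $x\ell^{-1/2}$ and $x\ell^{1/2}$. Hence $\log(1+h^2/\sigma)\asymp\ell$, and $a^2\ell=1/n$.

(iv) If $\rho<\rho_n$ and $m\ge3$, then $\sigma\le2\rho_n=2h^2$ and $a^2h^{m-2}=1/n$.

This proves (3.3).

Let $f\in C(\rho)$. Its polynomial lies in the bounded set $S$, and $\eta(x)\le L|x|^2$. Since $f\ge0$, on $B$ we have

$$f(x)\le f(x)+f(-x)\le2\rho+K|x|^2,$$

with $K$ independent of $f$. Apply Lemma 2.8 with $Q=|x|^2$ and $\sigma=\rho+a$. Together with (3.3) and (1.5), it gives $\omega_f(1/n)\le K'r_n(\rho)$. The upper bound on the minimax risk follows by using either $\gamma_n$ or the estimate $0$. The Hölder class is covered by taking $k=k_\beta$.

For the lower bounds, let $f_\rho$ equal $\rho/2+|x|^2/(2|B|)$ on $B$, with its remaining mass outside $B$. This density belongs to $C_{k,\eta/2}$ and to $\Sigma(\beta,L/2)$, and $\Phi_{f_\rho}\asymp\Psi_\rho$. By Lemma 2.5(a), (3.3) and (1.5), $\omega_{f_\rho}(1/n)\ge c\,r_n(\rho)$.

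Now suppose $\rho>0$, and apply (2.7) to $f_\rho$ with $a=\min\{\rho,r_n(\rho)\}$. The density $g_a$ lies in $C(\rho)\cap\Sigma(\beta,L)$, and $H^2(f_\rho,g_a)\le K/n$. The two error probabilities of any test between $f_\rho$ and $g_a$ have sum at least

$$\tfrac12\big(1-H^2(f_\rho,g_a)/2\big)^{2n},$$

which is bounded away from zero for large $n$. Since $g_a(0)-f_\rho(0)\ge2c_1a/5$, every estimator has mean square error at least $c\,a^2$ at one of the two densities. $\square$

**Proof of Theorem 1.4.** We apply Lepski's selection rule [12] to the fitted polynomials. Let $b_1>\dots>b_N$ be the numbers $\beta_*(1+1/\log n)^j$, $j\ge0$, that do not exceed $\beta^*$. Then $N\le K\log n$. Throughout this proof $K$ denotes constants independent of $n,t,\beta$ and $f$.

The envelopes $\eta_j(x)=L|x|^{b_j}$ increase with $j$. Let $d_b^{(j)}$, $S_j$ and $\hat p_j$ be the objects of Section 2a for $\eta_j$. The sets $S_j$ increase with $j$, and the quantities $d_b^{(j)}$ decrease. In Section 2b we can use the same $M$ and $B_0$, and a common positive lower bound for $\eta_0$, for all exponents in $[\beta_*,\beta^*]$.

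Put $s=A_0(t+\log N)/n$. Call $j$ *acceptable* if

$$d^{(i)}_{32}(\hat p_j,\hat p_i)\le32s\qquad\text{for all }i\ge j .$$

The index $N$ is always acceptable. Let $\hat\jmath$ be the least acceptable index, and put $\tilde\gamma_n=\hat p_{\hat\jmath}(0)$.

Given $\beta$, let $j$ be the least index with $b_j\le\beta$. Then $f\in C_{k,\eta_i}$ for all $i\ge j$. By Lemma 2.3, with probability at least $1-e^{-t}$ we have $d^{(i)}_{16}(f,\hat p_i)\le s$ for all $i\ge j$. On this event Lemma 2.1 shows that $j$ is acceptable. Hence $\hat\jmath\le j$, $\hat p_{\hat\jmath}\in S_j$, and

$$d^{(j)}_{64}(f,\hat p_{\hat\jmath})\le16(s+32s).$$

Lemma 2.5(b) gives $|\tilde\gamma_n-f(0)|\le K\omega_f^{(j)}(s)$, where $\omega^{(j)}_f$ is (1.4) for the envelope $\eta_j$.

It remains to show that $\omega_f^{(j)}(s)\le K\omega_f(s)$. Considering separately $|x|^{b_j}\ge1/n$ and $|x|^{b_j}<1/n$, we find

$$\eta_j\le3\eta+L/n .$$

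Let $g\in C_{k,2\eta_j}$ have polynomial $q$ and satisfy $H^2(f,g)\le s$. Off $B$ put $g_1=g$. On $B$ let $g_1$ be the point of the interval $[q+2L/n-6\eta,\ q+2L/n+6\eta]$ nearest to $g+2L/n$. Then $0\le g_1-g\le4L/n$.

The density $g_2=g_1/\int g_1$ therefore lies in $C_{k,6\eta}$, and both $H^2(g,g_2)$ and $|g(0)-g_2(0)|$ are at most $K/n$. Since $s\ge1/n$, the density $(4f+g_2)/5\in C_{k,2\eta}$ is within squared Hellinger distance $Ks$ of $f$. Thus

$$|g(0)-f(0)|\le5\omega_f(Ks)+K/n\le K'\omega_f(s),$$

by (1.5) and (2.5). Finally $s\le K(t+\log\log n)/n$, and (1.5) completes the proof. $\square$
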